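# The Information Capacity Guaranteed by Conditional Means and Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mean and variance of a channel's output are often known when its conditional distribution is not. Bowsher and Voliotis showed that these two moments yield a lower bound on capacity. We ask how much capacity they actually guarantee. For outputs of any dimension $d$, and with no regularity conditions, we determine the least capacity compatible with the moments to within factors depending only on $d$. It is of order $\sup_t\frac{t^2}{1+t^2}\log\kappa(t)$, where $\kappa(t)$ is a packing number of the error ellipsoids of radius $t$ standard deviations. For scalar outputs we identify the leading term exactly, using a count of error bars at two levels. In particular, $K$ non-overlapping error bars of one standard deviation guarantee $\frac12\log_2K-1$ bits, and the coefficient $\frac12$ cannot be raised. As an illustration we treat variances that are quadratic in the mean, for which the guaranteed capacity diverges although the Gaussian-input bound stays finite.

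## I. Introduction

A signalling experiment is commonly summarised by a dose–response curve with error bars. Physical models often give the same summary, because their first two moments can be computed when their distributions cannot. How much information transfer does such a summary establish?

Bowsher and Voliotis [1], extending a correlation bound of Mitra and Stark [2], gave one answer. For an input $X$ and a response $Z$ they define $\nu(Z|X)=\det\mathbb E\{\mathbb V[Z|X]\}/\det\mathbb V[Z]$. When $\mathbb E[Z|X]$ is a smooth one-to-one function of $X$ and is normally distributed, they prove that

$$I(X;Z)\ge\log\{\nu(Z|X)^{-1/2}\}.\tag{1}$$

Optimising over such inputs gives a capacity bound that uses only the two conditional moments. Here we study the *best* capacity bound that uses only those moments. It is the infimum of the capacities of all channels that share them, and we call it the *guaranteed capacity*.

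Minimising information under conditional moment constraints is the minimum information principle of Globerson, Tishby and co-workers [3], [4], who give a convex dual and iterative algorithms for a fixed input distribution. For two distributions on the line with given means and variances, sharp lower bounds are known for several divergences [5], [6]. Frigyik and Gupta [7] construct unfavourable distributions for classification with any number of classes, and give an error guarantee for two classes. For a fully specified channel, Haussler and Opper [8] relate capacity to Hellinger metric entropy. We know of no earlier characterisation of the guaranteed capacity for general input-dependent variances.

Equations 2 to 5 state our result for vector responses. Equations 12 and 13 give the finer result for scalar responses.

## II. Setup and Notation

Let $\mathcal X$ be any non-empty set of inputs. A *profile* assigns to each $x\in\mathcal X$ a vector $m(x)\in\mathbb R^d$ and a positive definite matrix $\Sigma(x)$, written $\sigma(x)^2$ when $d=1$. A channel is a family $(P_x)$ of probability distributions on $\mathbb R^d$, which need not have densities. Its capacity $C_{Z|X}$ is the supremum of $I(X;Z)$ over finitely supported input distributions. Logarithms are natural. The guaranteed capacity is

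$$C_*=\inf\{C_{Z|X}:\ P_x\text{ has mean }m(x)\text{ and covariance }\Sigma(x)\text{ for all }x\}.\tag{2}$$

Put $\|v\|_x=(v^{\mathrm T}\Sigma(x)^{-1}v)^{1/2}$. The error ellipsoid of radius $t$ is $E_x(t)=\{z:\|z-m(x)\|_x<t\}$. When $d=1$ we call it the *$t$-bar* of $x$. Allowing repetitions in the list of inputs, define

$$\kappa(t)=\frac1d\sup\{K:\ \text{for some }x_1,\dots,x_K,\text{ no point lies in more than }d\text{ of the }E_{x_i}(t)\}.\tag{3}$$

The function $\kappa$ is non-increasing and at least 1. For $d=1$ it is the largest number of disjoint $t$-bars. Finally, let

$$w(t)=\frac{t^2}{1+t^2},\qquad \Phi=\sup_{t>0}\,w(t)\log\kappa(t).\tag{4}$$

We write $\Phi(S)$ for the same quantity computed from a subset $S\subset\mathcal X$. Our main result (Theorem 3) is that

$$\gamma_d^{-1}\,\Phi\le C_*\le\gamma_d\,\Phi,\tag{5}$$

where $\gamma_d$ depends only on $d$.

For $d=1$, $\Phi$ can be expressed through the measure $\nu$ of [1]. If $X$ takes the values $x,x'$ with probabilities $p,1-p$, then

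$$\nu(Z|X)^{-1}-1=\frac{(m(x)-m(x'))^2}{\sigma(x)^2/(1-p)+\sigma(x')^2/p}.$$

The least value of the denominator is $(\sigma(x)+\sigma(x'))^2$. Writing $\nu(x,x')$ for the minimum of $\nu(Z|X)$ over $p$, we see that the two $t$-bars are disjoint exactly when $\nu(x,x')\le1-w(t)$. Hence $\Phi$ is the supremum of $\{1-\max_{x\ne x'\in S}\nu(x,x')\}\log|S|$ over finite sets $S$.

Write $D$ for relative entropy and $H_2$ for binary entropy. We use two standard facts [9], valid for any probability distribution $q$ and event $A$:

$$D(P\|q)\ge P(A)\log\frac1{q(A)}-H_2(P(A)),\qquad C_{Z|X}\le\sup_xD(P_x\|q).\tag{6}$$

When constructing channels, it is enough to keep the covariance below its prescribed value.

**Lemma 1.** *Suppose that each $P_x$ has mean $m(x)$ and covariance $V(x)\preceq\Sigma(x)$, and that $D(P_x\|q)\le c$ for all $x$. Then $C_*\le c$.*

*Proof.* See the Appendix. ∎

## III. Guaranteed capacity in any dimension

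The difficult half of Eq. 5 is the upper bound, which requires an uninformative channel whose means are exactly right. We approximate $m(x)$ by points from successively finer finite sets. The channel outputs the coarsest point and occasionally adds a magnified correction from a finer level. This way of removing bias is the single-term estimator of Rhee and Glynn [10].

Using the successive differences themselves as corrections leads to a sum over scales, of order $\{\sum_j2^{-j}\sqrt{\log\kappa(2^{-j})}\}^2$. That sum can diverge when $\Phi$ is finite. The next lemma avoids the loss by making corrections early in directions that earlier differences have already revealed. Its eigenvalue count resembles the elliptical potential argument for linear bandits [11].

**Lemma 2.** *Let $r_0,r_1,\dots$ be vectors in a $d$-dimensional Euclidean space with $\|r_j\|\le2^{-j}$, and put $\Delta_j=r_j-r_{j+1}$. There are vectors $y_j=\sum_{i=0}^jc_{ij}\Delta_i$ such that*

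$$\sum_{j\ge0}y_j=r_0,\qquad\sum_{j\ge0}2^j\|y_j\|\le5d,\qquad|c_{ij}|\le2^{j+2}.\tag{7}$$

*Proof.* In orthonormal coordinates let $G_j=4^j\sum_{i\le j}\Delta_i\Delta_i^{\mathrm T}$, with $G_{-1}=0$, and let $R_j=(I+G_j)^{-1}$. Define

$$y_j=R_{j-1}r_j-R_jr_{j+1}=(R_{j-1}-R_j)r_j+R_j\Delta_j.$$

The sum of the $y_j$ telescopes to $r_0$.

Since $G_j\succeq4G_{j-1}$, each $R_{j-1}-R_j$ is positive semidefinite. Therefore

$$\sum_j2^j\|(R_{j-1}-R_j)r_j\|\le\sum_j\operatorname{tr}(R_{j-1}-R_j)\le d.$$

Let $\lambda_{j1}\ge\dots\ge\lambda_{jd}$ be the eigenvalues of $G_j$. From $4^j\Delta_j\Delta_j^{\mathrm T}\preceq G_j$ we obtain

$$2^j\|R_j\Delta_j\|\le\|R_jG_jR_j\|^{1/2}\le\sum_{k=1}^d\frac{\sqrt{\lambda_{jk}}}{1+\lambda_{jk}}.$$

For fixed $k$ we have $\sqrt{\lambda_{j+1,k}}\ge2\sqrt{\lambda_{jk}}$. The terms with $\lambda_{jk}\le1$ thus sum over $j$ to at most 2, and so do the terms with $\lambda_{jk}>1$. This gives the bound $d+4d$.

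Finally, $R_j=I-G_jR_j$, so that

$$y_j=\Delta_j+G_jR_jr_{j+1}-G_{j-1}R_{j-1}r_j.$$

In the second term the coefficient of $\Delta_i$ is $4^j\Delta_i^{\mathrm T}R_jr_{j+1}$. Its modulus is at most $2^j$, because $\|\Delta_i\|\le3/2$. The third term contributes at most $2^{j-1}$ in the same way, and $1+2^j+2^{j-1}\le2^{j+2}$. ∎

The finite approximating sets come from the theorem of Alon and Kleitman [12], in the following form (see [13, Section 1.1]).

> Let $p\ge d+1$. Suppose that among any $p$ members of a family of non-empty compact convex sets in $\mathbb R^d$, some $d+1$ have a common point. Then some set of at most $p^{b_d}$ points meets every member, where $b_d$ depends only on $d$. For $d=1$, $p-1$ points suffice.

The family may be infinite. The bound in [12] is of order $p^{d^2+d}$ up to logarithmic factors.

**Theorem 3.** *For each $d$ there is a finite constant $\gamma_d$ such that $\gamma_d^{-1}\Phi\le C_*\le\gamma_d\Phi$ for every profile in $\mathbb R^d$. In particular, some channel of finite capacity has the given moments if and only if $\log\kappa(t)=O(t^{-2})$ as $t\to0$.*

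There is no additive error, so the theorem covers weak signals as well as strong ones. It also shows that a single finite list of inputs, examined at a single radius $t$, certifies a fixed fraction of any finite guaranteed capacity.

*Proof.* We write $\lesssim$ for inequality up to a factor depending only on $d$.

*Lower bound.* Fix $\delta\in(0,1/4]$ with $H_2(\delta)\le\frac14\log(1+1/d)$. Take any channel with the given moments, and a list $x_1,\dots,x_K$ as in Eq. 3 with $K>d$. Let $U$ be uniform on $\{1,\dots,K\}$. Let $\bar Z$ be the average of $n=\lceil d/(\delta t^2)\rceil$ conditionally independent responses to $x_U$.

Since $\mathbb E\|\bar Z-m(x_U)\|_{x_U}^2=d/n$, the event $\{\bar Z\in E_{x_U}(t)\}$ has probability at least $1-\delta$. Under the product of the marginals of $U$ and $\bar Z$ it has probability at most $d/K$. By Eq. 6,

$$nC_{Z|X}\ge I(U;\bar Z)\ge(1-\delta)\log(K/d)-H_2(\delta)\ge\tfrac12\log(K/d).$$

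As $n\le d/(\delta w(t))$, it follows that $C_*\ge\delta\Phi/(2d)$.

*Approximating sets.* If $\Phi=0$, all the means coincide, and Lemma 1 with point masses gives $C_*=0$. So assume $0<\Phi<\infty$ and put

$$T=\min\big\{1,\ \sup\{t:\kappa(t)>1\}\big\},\qquad t_j=2^{-j}T.$$

For $t<T$ we have $\kappa(t)\ge1+1/d$, and hence $T^2\lesssim\Phi$. Also $\log\kappa(t_j)\le2\cdot4^j\Phi/T^2$.

Apply the Alon–Kleitman theorem to the closures of the $E_x(t_j)$, with $p=d\kappa(t_j)+1$. It gives a finite set $\mathcal Z_j$ that meets them all, and we may take

$$\log|\mathcal Z_j|\lesssim4^j\Phi/T^2\quad(j\ge0),\qquad\log|\mathcal Z_0|\lesssim\Phi.\tag{8}$$

The second estimate follows from the first when $T=1$. When $T<1$, any $d+1$ ellipsoids of radius $t>T$ have a common point. By compactness so do any $d+1$ closed ellipsoids of radius $T$, and Helly's theorem allows $|\mathcal Z_0|=1$.

*An unbiased response.* Fix $x$ and work in the norm $\|\cdot\|_x$. Choose $z_j\in\mathcal Z_j$ with $\|m(x)-z_j\|\le t_j$. Apply Lemma 2 to $r_j=(m(x)-z_j)/T$, so that $\Delta_j=(z_{j+1}-z_j)/T$. Set

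$$\beta_j=\frac{2^j\|y_j\|+2^{-j}}{7d},\qquad p_j=T^24^{-j}\beta_j.$$

Then $\sum_j p_j\le\sum_j\beta_j\le1$. With probability $1-\sum_j p_j$ let $Z=z_0$. With probability $p_j$ select level $j$ and let

$$Z=z_0+T^{-1}\sum_{i=0}^jk_i\Delta_i.\tag{9}$$

Here $k_i$ is obtained by rounding $4^jc_{ij}/\beta_j$ at random to an adjacent integer, preserving its expectation. By Eq. 7, $|k_i|\le28d\cdot16^j$ and

$$\mathbb EZ=z_0+T\sum_jy_j=m(x).$$

Since $\sum_i\|\Delta_i\|\le3$, at level $j$ we have $\|Z-z_0\|\le T^{-1}(4^j\|y_j\|/\beta_j+3)$. Therefore

$$\mathbb E\|Z-m(x)\|^2\le\mathbb E\|Z-z_0\|^2\le2\sum_j\frac{(2^j\|y_j\|)^2}{\beta_j}+18\le2\cdot7d\cdot5d+18\le88d^2.\tag{10}$$

*The information it carries.* The response is a function of a message, and this function does not depend on $x$. The message is either $z_0$ alone, or $z_0$ and $j$ together with the tuple $(z_1,\dots,z_{j+1},k_0,\dots,k_j)$. Let $M_j$ be the number of tuples with $z_i\in\mathcal Z_i$ and $|k_i|\le28d\cdot16^j$. By Eq. 8 and $T^2\lesssim\Phi$,

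$$\log M_j\lesssim4^j\Phi/T^2+(j+1)^2\lesssim4^j\Phi/T^2.$$

Give mass 1 to each message of the first kind and mass $T^24^{-j}/M_j$ to each message of level $j$. The total mass is $|\mathcal Z_0|(1+4T^2/3)$. Let $q$ be the normalised measure. Given $x$, a message of level $j$ has probability at most $p_j\le T^24^{-j}$. The relative entropy of the message with respect to $q$ is thus at most

$$\log|\mathcal Z_0|+\tfrac43T^2+\sum_jp_j\log M_j\lesssim\Phi+\Phi\sum_j\beta_j\lesssim\Phi.$$

Finally, draw $88d^2$ independent messages and output the average of their responses. By Eq. 10 its covariance $V(x)$ satisfies $\operatorname{tr}(\Sigma(x)^{-1}V(x))\le1$, so $V(x)\preceq\Sigma(x)$. By additivity and data processing, its relative entropy with respect to the image of $q^{\otimes88d^2}$ is $\lesssim\Phi$, uniformly in $x$. Lemma 1 completes the proof. ∎

**Remark 4.** For $d\ge2$, counting pairwise disjoint ellipsoids would not suffice. Following the standard example in [12], take $n\ge3$ lines in the plane, no two parallel and no three concurrent. Place a mean on each line, with variance $s^2$ along it and $s^{-2}$ across it. For fixed $t$ and large $s$, every two ellipses meet and no three do. As $s\to\infty$, the pairwise analogue of $\Phi$ therefore tends to zero, while $\liminf\Phi\ge\log(n/2)$.

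Some dependence of $\gamma_d$ on $d$ is also necessary. With $\Sigma=I$ and means filling the unit ball, Gaussian noise and Eq. 6 give $C_*\le1/2$. A volume argument gives $\kappa(1/4)\ge2^d$, so that $\Phi\ge(d\log2)/17$.

## IV. Scalar responses

We now take $d=1$ and seek sharp constants. If $K$ inputs have disjoint $t$-bars, one can decode by finding the bar that contains $Z$. Chebyshev's inequality bounds the error of this rule by $t^{-2}$, which says nothing when $t\le1$. The optimal decoder does better.

**Lemma 5.** *Let $X$ be uniform on $K$ inputs whose $t$-bars are disjoint. For every channel with the given moments, the maximum likelihood decoder satisfies*

$$p_{\mathrm{error}}\le\frac{1-1/K}{1+t^2},\qquad\text{and}\qquad I(X;Z)\ge w(t)\log K-\log2.\tag{11}$$

For $K=2$ the error bound is Nishiyama's inequality for total variation [5]. For general $K$ it is approached by distributions sharing a single atom, as constructed in [7] (see the proof of Corollary 8). The idea of the proof is to replace each distribution by a block of consecutive quantiles of their upper envelope.

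*Proof.* Assume $K\ge2$ and put $\nu=1/(1+t^2)$. Write $P_i,m_i,\sigma_i$ for the conditional distributions, means and standard deviations. Let $Q$ be the measure whose density, with respect to $\sum_i P_i$, is the maximum of the densities of the $P_i$. Its mass $L$ exceeds 1, and $1-p_{\mathrm{error}}=L/K$.

Let $g:(0,L)\to\mathbb R$ be the non-decreasing function that carries Lebesgue measure to $Q$. It is square integrable. The functions $f_i=(dP_i/dQ)\circ g$ satisfy

$$0\le f_i\le1,\qquad\int f_i=1,\qquad\int f_ig=m_i,\qquad\int f_i(g-m_i)^2=\sigma_i^2.$$

Monotonicity of $g$ gives $\int_0^1g\le m_i\le\int_{L-1}^Lg$. By continuity there is an interval $W_i=(s_i,s_i+1)\subset(0,L)$ with $\int_{W_i}g=m_i$. We claim that

$$\int_{W_i}(g-m_i)^2\le\sigma_i^2.$$

The function $h=f_i-\mathbf 1_{W_i}$ satisfies $\int h=\int hg=0$, so it suffices to show that $\int hg^2\ge0$. Note that $h\le0$ on $W_i$ and $h\ge0$ elsewhere. If $0<s_i<L-1$, then $h\cdot(g-g(s_i))(g-g(s_i+1))\ge0$, and integration gives the claim. If $s_i=0$, then $h\cdot(g-g(1))$ is non-negative with integral zero. It vanishes almost everywhere, and so $\int hg^2=0$. The case $s_i=L-1$ is symmetric.

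Suppose that $O=W_i\cap W_j$ has length $\alpha>\nu$ for some $i\ne j$, and let $z$ be the average of $g$ over $O$. By the Cauchy–Schwarz inequality,

$$\alpha|z-m_i|=\Big|\int_{W_i}(g-m_i)(\mathbf 1_O-\alpha)\Big|\le\sigma_i\sqrt{\alpha(1-\alpha)}.$$

Hence $|z-m_i|<t\sigma_i$. The same holds for $j$, which contradicts disjointness of the bars.

The points $s_i\in[0,L-1]$ are therefore at least $1-\nu$ apart. Thus $L\ge1+(K-1)(1-\nu)$, which is the error bound. In particular the decoder succeeds with probability at least $w(t)$, and Eq. 6 applied to this event gives the information bound. ∎

Lemma 5 shows that $C_*\ge\Phi-\log2$. More is guaranteed when the inputs fall into well separated groups, since the response then identifies the group and also carries information within it. Call non-empty sets $S_1,\dots,S_N\subset\mathcal X$ *$T$-separated* if $T$-bars belonging to different sets are disjoint. Define

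$$\Psi=\sup\ (1-T^{-2})\log\sum_{k=1}^Ne^{\Phi(S_k)},\tag{12}$$

where the supremum is over $T>1$, $N\ge1$ and $T$-separated sets.

Taking $N=1$ shows that $\Psi\ge\Phi$. Since $N\le\kappa(T)$ and $1-T^{-2}\le w(T)$, we also have $\Psi\le2\Phi$.

**Theorem 6.** *For every scalar profile,*

$$\Psi-\log4\ \le\ C_*\ \le\ \Psi+4\log(3+\Psi)+14.\tag{13}$$

Thus $C_*/\Psi\to1$ as either quantity grows, uniformly over profiles. One might expect to gain further by forming groups of groups. The theorem shows that two levels already give the leading term. Its proof uses the following sharper construction for a single group.

**Lemma 7.** *Suppose that the closed $T$-bars of the inputs in $S$ have a common point, and let $0<\epsilon\le\min\{1,\log(1+T^{-2})\}$. There are distributions $q$ and $P_x$, $x\in S$, such that $P_x$ has mean $m(x)$ and variance at most $\sigma(x)^2$, and*

$$D(P_x\|q)\le e^{4\epsilon}\Phi(S)+\log(12/\epsilon^3).$$

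*Proof.* See the Appendix. ∎

*Proof of Theorem 6.* For the lower bound, take any channel with the given moments and any $T$-separated sets $S_k$. Within $S_k$ choose $K_k$ inputs with disjoint $t_k$-bars, and put $\phi_k=w(t_k)\log K_k$. Draw a group $U$ with $\mathbb P(U=k)\propto e^{\phi_k}$, and then draw $X$ uniformly from the inputs chosen in $S_U$.

Let $A_k$ be the union of the $T$-bars of those inputs. The $A_k$ are disjoint, and $\mathbb P(Z\in A_k|U=k)\ge1-T^{-2}$ by Chebyshev's inequality. Eq. 6 and Gibbs' inequality give

$$I(U;Z)\ge(1-T^{-2})\sum_k\mathbb P(U=k)\log\frac1{\mathbb P(Z\in A_k)}-\log2\ge(1-T^{-2})H(U)-\log2.$$

Lemma 5 gives $I(X;Z|U)\ge\mathbb E\phi_U-\log2$. Add these inequalities and use $H(U)+\mathbb E\phi_U=\log\sum_ke^{\phi_k}$. Taking suprema proves the lower bound.

For the upper bound assume $\Psi<\infty$, and put $T^2=2+\Psi$. There are points $z_1<\dots<z_n$ that meet every closed $T$-bar, with $n\le\kappa(T)\le e^{3\Psi/2}$. We assign inputs to these points as in an interval tree [14]. Define the *height* of $z_k$ to be the exponent of 2 in $k$. Between two points of equal height lies one of greater height, so each closed bar contains a unique highest point. Let $S_k$ consist of the inputs whose highest point is $z_k$, and discard empty sets.

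If $z_k$ and $z_{k'}$ have equal height, a higher point between them lies in no closed bar from $S_k\cup S_{k'}$. The sets of any one height are therefore $T$-separated. There are at most $1+\log_2n\le1+3\Psi$ heights, and $\Psi/(1-T^{-2})\le\Psi+1$. Hence

$$\Lambda:=\sum_ke^{\Phi(S_k)}\le(1+3\Psi)e^{\Psi+1}.$$

Apply Lemma 7 to each $S_k$ with $\epsilon=\log(1+T^{-2})$, and call the reference distribution $q_k$. We have $1/\epsilon\le3+\Psi$. Also $e^{4\epsilon}-1\le9T^{-2}$ and $\Phi(S_k)\le\Psi$, so $e^{4\epsilon}\Phi(S_k)\le\Phi(S_k)+9$. Put $q=\Lambda^{-1}\sum_ke^{\Phi(S_k)}q_k$. For $x\in S_k$,

$$D(P_x\|q)\le D(P_x\|q_k)+\log\Lambda-\Phi(S_k)\le\Psi+4\log(3+\Psi)+10+\log36.$$

The result follows from Lemma 1. ∎

**Corollary 8.** *For every scalar profile,*

$$\Phi-\log2\le C_*\le2\Phi+4\log(3+2\Phi)+14.$$

*As $\Phi\to\infty$, neither of the leading coefficients 1 and 2 can be improved.*

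*Proof.* Only sharpness remains to be shown. For $u>0$ and $r>1$ consider the profile

$$m_i=r^i,\qquad\sigma_i=r^i/u,\qquad i=1,\dots,K.\tag{14}$$

Its $t$-bars are disjoint for $t\le u(r-1)/(r+1)$, and they all contain 0 for $t>u$. Hence $\Phi\to w(u)\log K$ as $r\to\infty$. The channel that outputs $r^i/w(u)$ with probability $w(u)$, and 0 otherwise, has these moments. It is an erasure channel with capacity $w(u)\log K$ and error probability $(1-1/K)/(1+u^2)$. This proves sharpness of the coefficient 1, and also of the error bound in Lemma 5.

Now take $N$ translates of Eq. 14, with $K=N^\ell$ and $w(u)=1/(\ell+1)$. Then $\kappa(t)\le N$ for $t>u$ and $\kappa(t)\le NK$ for $t\le u$, so $\Phi\le\log N$. Taking $r$ large and then moving the translates far apart gives

$$\Psi\ge\log N+w(u)\log K-o(1)=\Big(2-\frac1{\ell+1}\Big)\log N-o(1).$$

Apply Theorem 6, let $N\to\infty$, and then let $\ell\to\infty$. ∎

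We have not determined the exact leading term for $d\ge2$, nor the best growth of $\gamma_d$.

## V. Applications

### A. Reading a dose–response plot

Suppose that $K$ doses have non-overlapping bars of one standard deviation, where the moments are those of the response distribution and are treated as known. Lemma 5 guarantees that the dose can be identified more than half the time under a uniform design, however large $K$ is. It also guarantees $\frac12\log_2K-1$ bits.

Eq. 14, with $u$ slightly above 1 and $r$ large, has such bars and a channel whose capacity is arbitrarily close to $\frac12\log_2K$ bits. If $e^{C}$ is read as a number of distinguishable states, then $K$ separate error bars establish about $\sqrt K$ states, and in general no more.

### B. Variance quadratic in the mean

A common model combines background, counting and multiplicative noise:

$$\sigma^2=a+bm+c^2m^2,\qquad0\le m\le R,$$

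with $a,c>0$ and $b\ge0$. For every input distribution $\mathbb E\sigma(X)^2\ge c^2\,\mathbb V[m(X)]$. The right side of Eq. 1 therefore never exceeds $\frac12\log(1+c^{-2})$. By contrast,

$$C_*\sim\frac{\log\log R}{1+c^2}\qquad(R\to\infty).\tag{15}$$

To prove this, first fix $t<1/c$. For large $m$ the ratio $t\sigma/m$ is bounded by a constant less than 1. A geometric progression of means then has disjoint $t$-bars, so $\kappa(t)$ is at least a constant multiple of $\log R$. Lemma 5 and $t\uparrow1/c$ give the lower bound.

Conversely, $\sigma\ge c_0(1+m)$ for some $c_0>0$. Means $m<m'$ with disjoint $t$-bars thus satisfy $1+m'\ge(1+c_0t)(1+m)$, and $\kappa(t)=O(t^{-1}\log R)$ uniformly for $t\le1/c$. For $t\ge1/c$ all bars contain 0. Hence $\Phi\le(1+c^2)^{-1}\log\log R+O(1)$. Lemmas 1 and 7, with $T=1/c$ and $\epsilon$ arbitrarily small, give the upper bound.

If $b=0$ and the mean ranges over the whole line, Gaussian inputs are available. Eq. 1 then certifies at most $\frac12\log(1+c^{-2})$, although every channel with these moments has infinite capacity. In the other direction, the small-noise approximation $\log\int_0^R(2\pi e\sigma^2)^{-1/2}dm$ of [15] is asymptotic to $\log\log R$. It exceeds what the moments guarantee by the factor $1+c^2$.

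## VI. Appendix

### Additional proofs

*Proof (Lemma 1).* Let $q'$ be the product of $d$ standard Cauchy distributions, and put $q_\eta=(1-\eta)q+\eta q'$ for $0<\eta<1$. Fix $x$. For $0<\delta<1$ let $\Gamma$ be Gaussian with mean $m(x)$ and covariance $V(x)+(\Sigma(x)-V(x))/\delta$. Then $P'_x=(1-\delta)P_x+\delta\Gamma$ has mean $m(x)$ and covariance exactly $\Sigma(x)$.

The covariance of $\Gamma$ lies between $\Sigma(x)$ and $\Sigma(x)/\delta$. Its entropy is thus bounded below as $\delta\to0$, and Jensen's inequality gives $D(\Gamma\|q')=O(\log(1/\delta))$. By convexity,

$$D(P_x'\|q_\eta)\le c+\log\frac1{1-\eta}+\delta\Big\{D(\Gamma\|q')+\log\frac1\eta\Big\}.$$

Choose $\delta=\delta(x)$ so that the last term is at most $\eta$. Apply Eq. 6 and let $\eta\to0$. ∎

*Proof (Lemma 7).* Assume that $\Phi(S)<\infty$ and that the common point is 0. Then $u=|m(x)|/\sigma(x)\le T$, so $w(u)\le e^{-\epsilon}$. If $m(x)=0$, let $P_x$ be the point mass $\delta_0$. Otherwise define integers $j\ge0$ and $k$ by

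$$e^{-(j+2)\epsilon}<w(u)\le e^{-(j+1)\epsilon},\qquad e^{k\epsilon}\le|m(x)|<e^{(k+1)\epsilon},$$

and call $j$ the class of $x$. Put

$$a=\operatorname{sign}(m(x))\,e^{(k+j+1)\epsilon},\qquad p=m(x)/a,\qquad P_x=(1-p)\delta_0+p\delta_a.$$

Then $0<p\le e^{-j\epsilon}\le1$ and $P_x$ has mean $m(x)$. Its second moment is $m(x)a\le m(x)^2/w(u)=m(x)^2+\sigma(x)^2$, as required.

Let $A_j$ be the set of atoms $a$ used by class $j$. Define $u_j$ by $w(u_j)=e^{-(j+2)\epsilon}$ and put $t_j=e^{-\epsilon}u_j$. Then $w(t_j)\ge e^{-(j+4)\epsilon}$, and inputs of class $j$ satisfy $t_j\sigma(x)<e^{-\epsilon}|m(x)|$. Two of them have disjoint $t_j$-bars if their means have opposite signs, or if the ratio of the means is at least $(1+e^{-\epsilon})/(1-e^{-\epsilon})$.

That threshold is at most $e^{2/\epsilon}$. So it suffices that their indices $k$ differ by at least $B=\lceil1+2/\epsilon^2\rceil\le4/\epsilon^2$. Choose one input for each atom in $A_j$, and keep those in the most frequent residue class of $k$ modulo $B$. Their $t_j$-bars are disjoint, whence

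$$\log|A_j|\le\log(4/\epsilon^2)+e^{(j+4)\epsilon}\Phi(S).$$

Let $Q$ be $\delta_0$ plus the sum, over non-empty classes, of $e^{-j\epsilon}$ times the uniform distribution on $A_j$. Its mass is at most $1+(1-e^{-\epsilon})^{-1}\le3/\epsilon$. Let $q$ be its normalisation. Inputs with mean zero have $D(P_x\|q)\le\log(3/\epsilon)$. For an input of class $j$ we have $p/Q(\{a\})\le|A_j|$, and therefore

$$D(P_x\|q)\le\log(3/\epsilon)+p\log|A_j|\le\log(12/\epsilon^3)+e^{4\epsilon}\Phi(S).\qquad∎$$
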